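\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Shapley Value of a Dataset in an Arbitrary Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a formula for the Shapley value of a dataset that holds in every finite data market. There is no population model, the dataset sizes are arbitrary, and the utility is any bounded score that is stable to second order. The formula integrates, over a size cap $s$, the first-order effect of the dataset in the market where every owner is cut down to at most $s$ points. With $I$ owners, its error for owner $i$ is $O(\tau_i\log\log I)$, where $\tau_i$ is a capped market share that equals $1/I$ when all sizes agree. The iterated logarithm is necessary, and it disappears with one more order of stability. We draw two consequences. First, in a growing i.i.d.\ population, the known $\log I/I$ law holds exactly when dataset sizes have a finite mean, and an integral test describes all other populations. Second, we solve the problem of an owner who divides its data among false identities. Its optimal revenue is, to leading order, $\log I$ times a monopoly revenue. It can therefore grow without bound even though the utility is bounded and no data is copied or fabricated.
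\end{abstract}

\section{Introduction}
\label{sec:intro}

Parties that train a model on their pooled data have to agree on what each dataset is worth. The standard answer treats the owners as players of a cooperative game and pays them their Shapley values \cite{shapley,agarwal,ghorbani,jia}. The parties are rarely alike. A national retailer may bring more records than a thousand small shops, and its customers differ from theirs. The parties also have some control over the list of players, since an owner can submit its data under one name or under many. A theory of dataset valuation should therefore say how the value of data depends on the way it is divided among owners.

The definition of the Shapley value, an average over exponentially many coalitions, gives no direct answer. Tamine, Heymann, Vono and Loiseau \cite{tamine} recently found an explicit approximation in one regime. They fix an owner $i$ with $n_i$ points, surround it with $I-1$ i.i.d.\ datasets of bounded size, and take a utility that is a smooth function of a kernel mean embedding. They prove that the value of $i$ is
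\begin{equation}
\label{eq:known}
\frac{n_ic_i}{\bar n}\,\frac{\log I}{I}+O_{L^1}\!\left(\frac1I\right),
\end{equation}
where $\bar n$ is the mean dataset size and $c_i$ is the derivative of the utility, at the population, in the direction of the dataset.

The logarithm in \eqref{eq:known} collects equal contributions from coalitions of every order of magnitude. With bounded sizes, all of these coalitions resemble the whole market. With unequal sizes they do not, because a coalition that holds $s$ points contains no owner larger than $s$. We show that the right substitute at scale $s$ is the \emph{capped pool}, in which each dataset with more than $s$ points is scaled down to total weight $s$. Write $N(s)=\sum_j\min(n_j,s)$ for its weight, $N$ for the total number of points, and $c_i(s)$ for the first-order effect of the data of $i$ on this pool. Our main theorem says that, in every market and for every owner,
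\begin{equation}
\label{eq:intro}
\phi_i\;\approx\;\int_{n_i}^{N}\frac{n_i}{N(s)}\,c_i(s)\,\frac{ds}{s}.
\end{equation}
The results are of three kinds.

\begin{itemize}
\item[(a)] We prove \eqref{eq:intro} with a non-asymptotic error bound whose constant does not depend on the market (Theorem~\ref{thm:main}). The utility need not have an embedding, a derivative, or a limit as the sample grows. It only has to satisfy a finite-difference stability condition. We show that this condition cannot be lowered to first order and that the error bounds are attained (Theorem~\ref{thm:sharp}).
\item[(b)] For smooth utilities of the data distribution, logarithmically many gradients evaluate \eqref{eq:intro} for all owners at once (Corollary~\ref{cor:compute}). Approximations based on the uncapped pool can have the wrong sign, even if all market shares tend to zero (Example~\ref{ex:sign}). We also treat i.i.d.\ populations with no condition on the size distribution (Theorem~\ref{thm:population}).
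\item[(c)] We find the largest revenue that an owner can obtain by dividing its dataset among identities, in a market of small honest owners, together with a strategy that attains it (Theorem~\ref{thm:packaging}). The owner sells a selected part of its data one point at a time and the rest as a single dataset.
\end{itemize}

\paragraph{Related works.} The closest result is \eqref{eq:known}, and we take from \cite{tamine} the idea of summing a first-order signal over coalition scales. DU-Shapley \cite{garrido} replaces coalitions by samples from the uncapped pool. Its original error bounds concern utilities that depend on counts of points, and they grow polynomially with the ratio of the largest to the smallest size. Liu et al.\ \cite{liu} obtain an Aumann--Shapley limit \cite{aumann} for i.i.d.\ single points, with a utility that is normalized by the size of the whole market and smooth at the empty coalition. Small coalitions are negligible in that regime. Lee et al.\ \cite{lee} use a second-order stability condition to estimate sums of point-level values, and prove that splitting a group is profitable under a prudence condition. We know of no earlier explicit approximation that is uniform over heterogeneous markets, nor of an earlier determination of the optimal splitting revenue for these utilities. Appendix~\ref{app:related} credits further work and the tools used in the proofs.

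\paragraph{Notation.} The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Logarithms are natural, $\log_+u=\max(\log u,0)$, $[I]=\{1,\dots,I\}$, and $\delta_z$ is the unit mass at $z$.

\section{Problem Setup}
\label{sec:setup}

\subsection{Markets and the Shapley value}

A \emph{dataset} is a finitely supported nonnegative measure $x$ on a data space $\mathcal Z$, and $|x|$ is its total weight. Multisets are the datasets with integer weights, and pooling is addition. A \emph{market} is any list $D_1,\dots,D_I$ of nonempty multisets. We put
\[
n_j=|D_j|,\qquad N=\sum_jn_j,\qquad n_{\max}=\max_jn_j,\qquad D_S=\sum_{j\in S}D_j .
\]
Given a utility $v$, the Shapley value of owner $i$ is
\begin{equation}
\label{eq:owen}
\phi_i=\frac1I\sum_{S\subseteq[I]\setminus\{i\}}\binom{I-1}{|S|}^{-1}\bigl[v(D_S+D_i)-v(D_S)\bigr]
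=\int_0^1\E\bigl[v(X_t+D_i)-v(X_t)\bigr]\,dt .
\end{equation}
Here $X_t=\sum_{j\ne i}\xi_jD_j$ with independent $\xi_j\sim\mathrm{Bernoulli}(t)$. The second expression is Owen's formula \cite{owen}. The values are efficient: $\sum_i\phi_i=v(D_{[I]})-v(0)$.

\subsection{Stable utilities}

We treat two settings with one proof.
\begin{itemize}
\item In the \emph{black-box} setting, $v$ is defined only on multisets, all datasets are multisets, and $\partial_zv(x):=v(x+\delta_z)-v(x)$.
\item In the \emph{weighted} setting, $v$ is defined on all datasets and $\partial_zv(x)$ is its partial derivative in the weight of $z$, one-sided at weight zero.
\end{itemize}
In both settings we write $\partial v(x)[y]=\sum_zy(z)\,\partial_zv(x)$.

\begin{definition}[Stability of order $r$]
\label{def:stable}
Let $r\in\{1,2,3\}$. The utility $v$ is \emph{$r$-stable} with constant $K$ if $|v|\le K$ and, for all $0\le q<r$, all points $z_1,\dots,z_q$ and all datasets $x\ne0$ and $y$,
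\begin{equation}
\label{eq:stable}
\bigl|\partial_{z_1}\cdots\partial_{z_q}v(x+y)-\partial_{z_1}\cdots\partial_{z_q}v(x)\bigr|\le\frac{K|y|}{|x|^{q+1}} .
\end{equation}
In the weighted setting we also require $v$ to be $C^{r-1}$ away from $0$, as a function of any finite set of weights.
\end{definition}

Order one is the usual $O(1/n)$ algorithmic stability \cite{bousquet}. It gives, for $y\neq0$,
\begin{equation}
\label{eq:first}
|\partial_zv(x)|\le K/|x|,\qquad |v(x+y)-v(x)|\le2K\min(1,|y|/|x|).
\end{equation}
Order two says in addition that two points interact by $O(1/n^2)$ in a dataset of size $n$. We call a weighted utility \emph{distributional} if $v(\lambda x)=v(x)$ for all $\lambda>0$. In that case $z\mapsto\partial_zv(P)$ is the influence function of $v$ at the distribution $P$.

\begin{example}[Embedding utilities]
\label{ex:embedding}
Let $\varphi$ map $\mathcal Z$ into a Banach space, with $\|\varphi\|\le\kappa$. Put $\mu(x)=|x|^{-1}\sum_zx(z)\varphi(z)$ and $v(x)=F(\mu(x))$ for $x\neq0$. Suppose that $F$ and its derivatives of order less than $r$ are bounded and Lipschitz on the convex hull of the features. A partial derivative of $v$ of order $q<r$ is then $|x|^{-q}$ times a bounded Lipschitz function of $\mu(x)$. Since $\|\mu(x+y)-\mu(x)\|\le2\kappa|y|/|x|$, the utility is $r$-stable.

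The utilities of \cite{tamine} are the case of a Hilbert space, $v(0)=F(0)$, $\|\nabla F\|\le G$ and an $M$-Lipschitz gradient. We call them \emph{smooth embedding utilities}. After subtracting $F(0)$, they are $2$-stable with $K=C(G\kappa+M\kappa^2)$.
\end{example}

\begin{example}[Training procedures]
Take $\varphi(z)=\delta_z$ in $\ell^1(\mathcal Z)$. Then every functional of the training distribution with $r$ bounded derivatives in total variation is $r$-stable. This covers a smooth test score of a ridge-regularized convex risk minimizer, if the loss has $r+1$ bounded continuous derivatives, as one sees by differentiating the optimality condition. It also covers the expected bounded score of \emph{any} procedure that reads its data through $T$ draws with replacement, such as the test accuracy of a neural network after $T$ stochastic gradient steps. That score has the form $\int u\,dP^{\otimes T}$, whose $q$-th derivative is at most $T^q\|u\|_\infty$. Finally, sums and products of stable utilities are stable, and so is $(1+|x|)^{-\alpha}$ for $\alpha\ge0$. Hence the score may also depend on the amount of data through a scaling law.
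\end{example}

\subsection{Capped pools}

For $s\ge1$ let $y^{\wedge s}=\min(1,s/|y|)\,y$. The \emph{capped pool} at level $s$, its weight and its distribution are
\[
B_s=\sum_jD_j^{\wedge s},\qquad N(s)=|B_s|=\sum_j\min(n_j,s),\qquad P_s=\frac{B_s}{N(s)} .
\]
The function $N(s)$ is nondecreasing and piecewise linear, with $sN'(s)\le N(s)$, $N(1)=I$, and $N(s)\ge s$ for $s\le N$. So $\tau(s):=s/N(s)$ is nondecreasing, from $\tau(1)=1/I$ to $\tau(N)=1$. The \emph{capped share} of owner $i$ is
\[
\tau_i:=\tau(n_i)=\Bigl(\sum_j\min(1,n_j/n_i)\Bigr)^{-1}.
\]
It satisfies $1/I\le\tau_i\le n_i/I$. It equals $1/I$ for a smallest owner and is at most $1/k$ for the $k$-th largest.

\section{Characterization of the Shapley Value}
\label{sec:main}

We first explain where \eqref{eq:intro} comes from. Fix $t$ in \eqref{eq:owen} and let $s$ be the typical number of points in $X_t$. Owners much smaller than $s$ contribute about a fraction $t$ of their data. Owners much larger than $s$ are typically absent. This suggests the equation $s=tN(s)$, that is $t=\tau(s)$, and it suggests that $X_t$ resembles $s$ points from $P_s$.

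Accordingly, let $Z_s=sP_s$ in the weighted setting. In the black-box setting, let $Z_s$ consist of a $\mathrm{Poisson}(s)$ number of independent draws from $P_s$.

\begin{definition}[Signal at scale $s$ and leading term]
\label{def:leading}
We set
\[
c_i(s):=\frac{s}{n_i}\,\E\,\partial v(Z_s)[D_i],
\qquad
\Lambda_i:=\int_{n_i}^N
\underbrace{\frac{n_i}{N(s)}}_{\text{share of the capped pool}}\;
\underbrace{c_i(s)}_{\text{signal}}\;\frac{ds}{s}.
\]
\end{definition}

We have $|c_i(s)|\le2K$. In the black-box setting this follows from $|\partial_zv(x)|\le2K/(1+|x|)$ and $\E(1+|Z_s|)^{-1}\le1/s$. For a distributional utility, $c_i(s)$ is the influence function at $P_s$ averaged over $D_i$, and
\begin{equation}
\label{eq:distributional}
\Lambda_i=\int_{n_i}^N\partial v(B_s)[D_i]\,\frac{ds}{s}.
\end{equation}
For a smooth embedding utility, $c_i(s)=\langle\nabla F(\mu(P_s)),\mu(D_i)-\mu(P_s)\rangle$.

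The picture above can fail at any given scale. If owners of size close to $s$ make up much of $B_s$, then $X_t$ is dominated by a few of them and does not concentrate. However, $N(s)$ grows at each such scale, and the weight $n_i/N(s)$ of all later scales drops. The errors therefore telescope, whatever the sizes are. To state the result, put
\[
\ell_i:=N(n_i)\int_{n_i}^{n_{\max}}\frac{ds}{sN(s)}\;\le\;\min\Bigl\{\log\frac{n_{\max}}{n_i},\;1+\log I\Bigr\}.
\]
The first bound uses $N(s)\ge N(n_i)$. The second uses this inequality for $s\le n_iI$, and $N(s)\ge s$ beyond.

\begin{theorem}[Capped-pool formula]
\label{thm:main}
There is an absolute constant $C$ such that the following holds in both settings, for every market and every owner $i$. If $v$ is $2$-stable with constant $K$, then
\[
|\phi_i-\Lambda_i|\le CK\,\tau_i\log(e+\ell_i).
\]
If $v$ is $3$-stable with constant $K$, then $|\phi_i-\Lambda_i|\le CK\,\tau_i$.
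\end{theorem}

Appendix~\ref{app:main} contains the proof. The leading term can be of order $K\tau_i\log I$, while the error never exceeds $CK\tau_i\log\log(16I)$. The theorem also reduces the valuation of datasets to that of points. Indeed,
\[
\Lambda_i=\sum_zD_i(z)\,p_{n_i}(z),\qquad p_n(z):=\int_n^N\E\,\partial_zv(Z_s)\,\frac{ds}{N(s)} .
\]
Up to the error term, every owner is paid point by point from a price list, and the list depends on the owner only through its size. Without stability, adding up point values can misprice datasets \cite{garrido}.

The next result shows that the worst-case error changes with each order of stability.

\begin{theorem}[Sharpness]
\label{thm:sharp}
In each statement owner $i$ holds one point, so that $\tau_i=1/I$.
\begin{enumerate}
\item There are a $1$-stable black-box utility and, for each $I\ge2$, a market with $\phi_i\ge\log I/(2I)$ and $|\Lambda_i|\le C/I$.
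\item There are a smooth embedding utility and markets with $I\to\infty$ such that $\Lambda_i=0$ and $\phi_i\ge c\log\log I/I$.
\item For every integer $q\ge1$ there is $\gamma_q>0$ such that, for all large $I$, some market has the following property. Consider a deterministic algorithm that queries $F$, with all its derivatives, at no more than $I^q$ points. There is a smooth embedding utility, with $F$ and its first three derivatives bounded by $1$ and $\kappa=1$, on which its estimate of $\phi_i$ is wrong by at least $\gamma_q/I$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sharp} for the constructions. The first utility is a norm of the mean embedding. The second market has a Zipf profile of sizes.

\section{Implications for Estimators and Growing Populations}
\label{sec:implications}

\paragraph{Computing the leading term.} For a distributional utility, one gradient $\partial v(B_s)$ is one weighted training run followed by an influence computation \cite{koh}. The same gradient serves all owners.

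\begin{corollary}[Few gradients suffice]
\label{cor:compute}
Let $v$ be distributional and $2$-stable, and let $w_j=n_j/N$. Then
\begin{align}
\Bigl|\Lambda_i-\log2\sum_{l:\;n_i\le2^l\le N}\partial v(B_{2^l})[D_i]\Bigr|&\le3K\tau_i,\label{eq:dyadic}\\
\Bigl|\Lambda_i-c_i(N)\,w_i\log\frac1{w_i}\Bigr|&\le K\tau_i\sum_jw_j\log_+\frac{n_j}{n_i}.\label{eq:entropy}
\end{align}
\end{corollary}

This is proved in Appendix~\ref{app:compute}. Since $B_s$ is constant for $s\ge n_{\max}$, the sums in \eqref{eq:dyadic} need $1+\lceil\log_2n_{\max}\rceil$ gradients in total. For $3$-stable utilities, Theorem~\ref{thm:sharp} shows that no deterministic method with polynomially many queries has a smaller order of error in the worst case.

By \eqref{eq:entropy}, a single gradient gives the value $c_i(N)w_i\log(1/w_i)$ when sizes are comparable. In particular, \eqref{eq:known} holds in every market, with error $CKn_i(1+\log n_{\max})/I$, once $\bar n$ and $c_i$ are replaced by $N/I$ and $c_i(N)$. This controls the plug-in error left open in \cite{tamine}. When sizes are not comparable, the uncapped pool is the wrong reference.

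\begin{example}[The wrong sign]
\label{ex:sign}
Let $v$ be the mean of a dataset of points in $[0,1]$. Take $k^2$ owners with one point at $0$, $k$ owners with $k$ points at $1$, and an owner $i$ with one point at $1/3$. Then $I=k^2+k+1$ and all shares tend to zero. For $s\le k$ the integrand in \eqref{eq:distributional} is $k^{-2}(1/3+O(s/k))$. For $s\ge k$ it is $k^{-2}(-1/12+O(k^{-2}))$. Theorem~\ref{thm:main} gives
\[
\phi_i=\frac{\log I}{8I}+O\!\left(\frac1I\right).
\]
The plug-in version of \eqref{eq:known} is instead asymptotic to $-\log I/(12I)$. So is the expectation of DU-Shapley, because adding $D_i$ to $m\geq1$ points sampled uniformly from the other datasets changes the mean by $-1/(6(m+1))$ on average. The leave-one-out score is negative too.
\end{example}

\paragraph{Arbitrary populations.} We return to the model of \cite{tamine} and drop its bound on the sizes. The dataset $D_i$ is fixed, the other $I-1$ datasets are i.i.d.\ copies of a random nonempty multiset $D$, and $v$ is a smooth embedding utility on a separable Hilbert space. Write $\phi_i^I$ for the value of $i$, and set
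\begin{gather*}
m(s)=\E\min(|D|,s),\qquad \mu^\star(s)=\frac{\E[\min(|D|,s)\,\mu(D)]}{m(s)},\\
c_i^\star(s)=\bigl\langle\nabla F(\mu^\star(s)),\mu(D_i)-\mu^\star(s)\bigr\rangle,\qquad J(u)=\int_1^u\frac{ds}{s\,m(s)} .
\end{gather*}

\begin{theorem}[Integral test]
\label{thm:population}
For every law of $D$ and every $I\ge n_i$,
\begin{equation}
\label{eq:population}
\E\Bigl|I\phi_i^I-n_i\int_1^Ic_i^\star(s)\,dJ(s)\Bigr|\le C\log\bigl(e+J(I)\bigr),
\end{equation}
where $C$ depends only on $n_i,G,M,\kappa$. Moreover, the following limits hold in $L^1$.
\begin{enumerate}
\item If $J(\infty)=\infty$ and $c_i^\star(s)$ has a limit $c_i^\star$, then $I\phi_i^I/J(I)\to n_ic_i^\star$.
\item If $J(\infty)<\infty$, then $I\phi_i^I\to\sum_{k\ge0}\E[v(Y_k+D_i)-v(Y_k)]$, where $Y_k$ pools $k$ independent copies of $D$. The series converges absolutely.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:population}. If $\bar n=\E|D|$ is finite, then $J(I)\sim\log I/\bar n$ and $c_i^\star(s)\to c_i$, so the leading term of \eqref{eq:known} remains valid. If $\E|D|=\infty$, then $J(I)=o(\log I)$ and $\phi_i^I=o(\log I/I)$ in $L^1$. A finite mean is thus the exact condition for the $\log I/I$ law. Under Zipf's law, $\Prob(|D|>s)\sim\gamma/s$, the scale is $\log\log I/(\gamma I)$. For power-law tails of exponent below one, the scale is $1/I$ and the limit is determined by small coalitions.

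\section{Optimal Packaging of a Dataset}
\label{sec:packaging}

Theorem~\ref{thm:main} is uniform over markets, so it also applies to markets that an adversary has helped to design.

\paragraph{Setting.} Let $v$ be distributional. There are $I\ge2$ honest owners, the largest of which has $b$ points. Their pooled data is $x_0$, with distribution $P_0=x_0/|x_0|$. A strategic owner holds a nonempty multiset $A$ of any size. A \emph{packaging} $\pi$ is a partition of $A$ into nonempty multisets, each of which enters the market as a separate owner. The revenue $R(\pi)$ is the sum of their Shapley values. All packagings give the same pooled data, and hence the same final model. Define
\[
H(y):=\partial v(x_0+y)[y],\qquad \Pi(A):=\max_{0\le y\le A}H(y),
\]
where $y$ ranges over weighted datasets. If a supply $y$ is sold at the marginal prices $\partial v(x_0+y)$, its seller receives $H(y)$. So $\Pi(A)$ is the revenue of a monopolist that may withhold part of its stock.

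\begin{theorem}[Optimal packaging]
\label{thm:packaging}
If $v$ is $2$-stable with constant $K$, then
\[
\Bigl|\max_\pi R(\pi)-\Pi(A)\log I\Bigr|\le C_bK\log\log(16I),
\]
where $C_b$ depends only on $b$. If $v$ is $3$-stable, the bound is $C_bK$. Up to the same error, the maximum is attained by submitting the points of some multiset $Y\le A$ one by one, and the remaining points as a single dataset.
\end{theorem}

Appendix~\ref{app:packaging} gives the proof of the theorem and of the corollary below. A large bundle is absent from almost all small coalitions, so bundling data has the same effect on prices as withholding it.

\begin{corollary}[Unbounded revenue]
\label{cor:pump}
Let $v$ be as in Theorem~\ref{thm:packaging}.
\begin{enumerate}
\item If $A$ contains at least $\alpha I$ points $z$ with $\partial_zv(P_0)\ge\gamma>0$, then
$\Pi(A)\ge\frac\gamma2\min\{\frac\alpha b,\frac\gamma{2K}\}$.
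\item Suppose that the owner may submit any multisets of points from a set $\mathcal Z_0$, as when it can copy or fabricate data. Up to the error of Theorem~\ref{thm:packaging}, the supremum of its revenue is
\[
\log I\cdot\sup_{Q,\;0\le\theta<1}\theta(1-\theta)\frac{d}{d\theta}\,v\bigl((1-\theta)P_0+\theta Q\bigr),
\]
where $Q$ ranges over finitely supported distributions on $\mathcal Z_0$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $v\in[0,1]$ be the fraction of clean points in a dataset, with $v(0)=0$. The honest owners hold one point each, and half of these points are clean. The strategic owner also holds $I$ points, half of them clean. As a single player it earns at most $1$. With one identity per point it earns exactly $1/4$, by symmetry and efficiency. For a supply of $\alpha I$ clean and $\beta I$ dirty points, $H=(\alpha-\beta)/(2(1+\alpha+\beta)^2)$, so $\Pi(A)=1/9$. By selling its clean points separately and its dirty points together, the owner earns $\frac19\log I+O(1)$.
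\end{example}

\paragraph{Discussion.} For a monotone utility, no manipulation earns more than the total gain from cooperation. Nonconstant distributional utilities are not monotone, and here the excess is paid by the honest owners through negative values. The second part of Corollary~\ref{cor:pump} shows that it is not enough for the honest distribution to maximize the utility. The logarithmic term vanishes if and only if the utility is nonincreasing along every segment from $P_0$ to a distribution that the owner can produce.

\section{Conclusion}

For a utility that is stable to second order, the Shapley value compares a dataset with each of the capped pools above its own size. This one formula contains the $\log I/I$ law, identifies the populations for which that law fails, and determines what an owner gains by choosing how to package its data.

\paragraph{Limitations.} Stability is a worst-case condition. It excludes nonsmooth scores such as the accuracy of a deterministic nearest-neighbor rule, and $K$ can be large for long training procedures. The leading term exceeds the error by at most a logarithmic factor. When it is itself $O(K\tau_i)$, for instance because all signals vanish, Theorem~\ref{thm:main} only bounds the value. Theorem~\ref{thm:packaging} concerns one strategic owner and a mechanism that allows negative payments.

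\appendix

\paragraph{Outline.} Appendix~\ref{app:related} completes the account of earlier work. Appendix~\ref{app:lemmas} proves five lemmas, and Appendix~\ref{app:proofs} derives the results of the main text from them.

\section{Extended Related Work}
\label{app:related}

\paragraph{Values of large games.} The diagonal formula of Aumann and Shapley \cite{aumann} integrates a gradient along scaled copies of the grand coalition. For a distributional utility this integral generally diverges at the origin. Our formula cuts it off at the size of the owner and replaces the diagonal by the curve $s\mapsto sP_s$. Capping all players at a common level also appears in the definition of serial cost sharing \cite{moulin}, which is a different allocation rule. Shapley values with random player weights have been studied for voting games \cite{filmus}.

\paragraph{Point values and manipulation.} The expected effect of adding one point to an i.i.d.\ sample underlies the distributional Shapley value \cite{distributional} and individual scaling laws \cite{covert}. Our black-box signal is that quantity, evaluated at a distribution that changes with the sample size. Shapley payments are known to be vulnerable to replication \cite{agarwal} and to splitting \cite{lee,burnat}, and those papers propose other payment rules.

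\paragraph{Tools.} Lemma~\ref{lem:replace} uses Lindeberg's replacement method. Lemma~\ref{lem:landau} uses the difference-quotient proof of Landau's inequality between derivatives. The renewal estimate in Appendix~\ref{app:population} appears in \cite{erickson}. We include proofs of all three.

\section{Technical lemmas}
\label{app:lemmas}

Fix a market and an owner $i$, and write $a=n_i$. For $s\ge1$ and $0<\theta\le1$, put
\[
V(s)=\sum_j\min(n_j,s)^2,\qquad
\varepsilon(s)=\frac{V(s)}{sN(s)},\qquad
\beta_\theta(s)=\frac1{N(s)}\sum_{j:\;n_j>\theta s}\min(n_j,s).
\]
Let $\lambda$ be the measure $a\,ds/(sN(s))$ on $[a,\infty)$. Note that $\lambda(ds)\le\tau_i\,ds/s$.

\begin{lemma}[Telescoping over scales]
\label{lem:telescope}
We have $\int\varepsilon\,d\lambda\le4\tau_i$ and $\int\beta_\theta\,d\lambda\le3\tau_i\log(2/\theta)$.
\end{lemma}

\begin{proof}
Let $U(s)=\sum_j\int_0^s\min(1,n_j/u)^2\,du$. Its $j$-th term is $s$ if $s\le n_j$, and $2n_j-n_j^2/s$ otherwise. Hence $N(s)\le U(s)\le2N(s)$, and $U'(s)=V(s)/s^2$. Therefore
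\[
\int\varepsilon\,d\lambda=a\int_a^\infty\frac{U'(s)}{N(s)^2}\,ds\le4a\int_a^\infty\frac{U'(s)}{U(s)^2}\,ds\le\frac{4a}{U(a)}\le4\tau_i .
\]

For the second bound put $p=\theta/2$. If $n_j>\theta s$, then $\min(n_j,ps)\le\frac12\min(n_j,s)$. So
\[
\frac{\beta_\theta(s)}{N(s)}\le\frac{2\,(N(s)-N(ps))}{N(s)^2}\le\frac2{N(ps)}-\frac2{N(s)} .
\]
For every $T>a/p$, this gives
\[
\int_{a/p}^T\beta_\theta\,d\lambda\le2\lambda([a,pT])-2\lambda([a/p,T])\le2\lambda([a,a/p]).
\]
On $[a,a/p]$ we use $\beta_\theta\le1$. Finally, $\lambda([a,a/p])\le\tau_i\log(1/p)$.
\end{proof}

\begin{lemma}[Unusually small coalitions]
\label{lem:small}
Suppose $\tau_i\le1/2$. There is a function $\rho\ge0$ with $\int_0^1\rho(t)\,dt\le C\tau_i$ such that, for all $s\in[a,N]$ and $t=\tau(s)$,
\[
\Prob(|X_t|<s/4)\le32\,\varepsilon(s),\qquad
\E\Bigl[\min\Bigl(1,\frac a{|X_t|}\Bigr)\one\{|X_t|<s/4\}\Bigr]\le C\,\frac as\,\varepsilon(s)+\rho(t).
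\]
\end{lemma}

\begin{proof}
A sum $W$ of independent nonnegative variables $W_j$ satisfies $\Prob(W\le\E W-d)\le\exp(-d^2/(2\sum_j\E W_j^2))$ for $d\geq0$ \cite{maurer}. Let $a\le u\le s$ and take $W=\sum_{j\ne i}\xi_j\min(n_j,u)\le|X_t|$. Since $N(u)\ge N(a)\ge2a$, we have $\E W=t(N(u)-a)\ge tN(u)/2$. Since $t\ge\tau(u)$, we have $u/4\le tN(u)/4$. Hence
\begin{equation}
\label{eq:tail}
\Prob(|X_t|<u/4)\le\exp\Bigl(-\frac{tN(u)^2}{32V(u)}\Bigr).
\end{equation}
At $u=s$ the right side is $\exp(-1/(32\varepsilon(s)))\le32\varepsilon(s)$, which is the first claim.

For $w\ge0$,
\[
\min\Bigl(1,\frac aw\Bigr)\le\frac{4a}{\max(a,4w)}=4\int_a^\infty\frac a{u^2}\,\one\{w<u/4\}\,du .
\]
Put $w=|X_t|$, multiply by $\one\{|X_t|<s/4\}$ and take expectations. The range $u>s$ contributes $(4a/s)\Prob(|X_t|<s/4)$. By \eqref{eq:tail}, the range $u\le s$ contributes at most
\[
\rho(t):=4\int_a^\infty\frac a{u^2}\exp\Bigl(-\frac{tN(u)^2}{32V(u)}\Bigr)du .
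\]
Integrating in $t$ first gives $\int_0^\infty\rho(t)\,dt=128\int\varepsilon\,d\lambda$, and Lemma~\ref{lem:telescope} applies.
\end{proof}

Call a function $h$ on datasets \emph{$L$-regular at scale $s$} if, for all $x,y,z$,
\[
|h(x)|\le L,\qquad|h(x+y)-h(x)|\le\frac{L|y|}s,\qquad|\partial_zh(x+y)-\partial_zh(x)|\le\frac{L|y|}{s^2}.
\]
Such a function satisfies $|\partial_zh|\le L/s$ and
\begin{equation}
\label{eq:taylor}
\bigl|h(x+y)-h(x)-\partial h(x)[y]\bigr|\le\frac{L}{2s^2}\times
\begin{cases}|y|^2&\text{(weighted)},\\ |y|(|y|-1)&\text{(black-box)}.\end{cases}
\end{equation}
To see this, integrate along the segment in the first case, and add the points of $y$ one at a time in the second.

\begin{lemma}[Localization]
\label{lem:cutoff}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. For $s\ge1$ let $g(x)=\chi(|x|/s)\,v(x)$. If $v$ is $2$-stable, then $g$ is $CK$-regular at scale $s$. If $v$ is $3$-stable, then in addition each $\partial_zg$ is $(CK/s)$-regular at scale $s$.
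\end{lemma}

\begin{proof}
Clearly $|g|\le K$. It suffices to show that, for $q<r$, each derivative of $g$ of order $q$ changes by at most $CK|y|/s^{q+1}$ when $y$ is added.

In the weighted setting, Leibniz's rule writes this derivative as a sum of at most four products. One factor is $s^{-k}\chi^{(k)}(|x|/s)$ and the other is a derivative of $v$ of order $q-k$. The product vanishes where $|x|\le s/8$. On the rest of the segment from $x$ to $x+y$, the factors are bounded by $Cs^{-k}$ and $CKs^{k-q}$. Per unit of added weight, they change by at most $C/s$ times these bounds.

In the black-box setting, it suffices by telescoping to bound differences of $g$ of order $q+1$ by $CK/s^{q+1}$. If $s\le48$, the bound $8K$ is enough. If $s>48$, such a difference at $x$ vanishes unless $|x|+3>s/8$, and then $|x|\ge s/16$. Iterate the rule $\partial_z(fv)(x)=\partial_zf(x)\,v(x+\delta_z)+f(x)\,\partial_zv(x)$. Each resulting term is a difference of $\chi(|\cdot|/s)$ of some order $k$, which is at most $Cs^{-k}$, times a difference of $v$ of order $q+1-k$, which is at most $CKs^{k-q-1}$.
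\end{proof}

Fix $s\in[1,N]$, and put $t=\tau(s)$ and $\omega_j=\min(n_j/s,1)$. Then
\begin{equation}
\label{eq:omega}
t\sum_j\omega_j=1,\qquad t\sum_j\omega_j^2=\varepsilon(s),\qquad t\sum_{j:\;n_j>\theta s}\omega_j=\beta_\theta(s).
\end{equation}
Since $sP_s=tB_s$, we can write $Z_s=\sum_jZ^{j}$ with independent terms. Here $Z^j=tD_j^{\wedge s}$ in the weighted setting, and $Z^j$ is a Poisson process with this intensity in the black-box setting. For $S\subseteq[I]$ put $Z^S=\sum_{j\in S}Z^j$ and $X^S=\sum_{j\in S}\xi_jD_j$, with independent $\xi_j\sim\mathrm{Bernoulli}(t)$.

\begin{lemma}[Replacing owners by capped samples]
\label{lem:replace}
If $h$ is $L$-regular at scale $s$, then for all $x$ and $S$,
\[
\bigl|\E h(x+X^S)-\E h(x+Z^S)\bigr|\le4Lt\sum_{j\in S}\omega_j^2 .
\]
\end{lemma}

\begin{proof}
Replace the summands one at a time and condition on the others. This reduces the claim to $S=\{j\}$. We have
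\[
\bigl|h(x+D_j)-h(x)-\partial h(x)[D_j^{\wedge s}]\bigr|\le3L\omega_j^2 .
\]
For $n_j\le s$ this follows from \eqref{eq:taylor}. For $n_j>s$, each of the three terms is at most $L$. So $\E h(x+\xi_jD_j)$ is within $3Lt\omega_j^2$ of $h(x)+t\,\partial h(x)[D_j^{\wedge s}]$. By \eqref{eq:taylor}, $\E h(x+Z^j)$ is within $Lt^2\omega_j^2/2$ of the same quantity. In the black-box setting this uses $\E[|Z^j|(|Z^j|-1)]=(ts\omega_j)^2$.
\end{proof}

\begin{lemma}[From values to derivatives]
\label{lem:landau}
Let $g$ be $L$-regular at scale $s$, and let $\eta>0$. If two random datasets $X,Y$ satisfy $|\E g(x+X)-\E g(x+Y)|\le L\eta$ for all $x$, then
$|\E\,\partial_zg(X)-\E\,\partial_zg(Y)|\le3L\sqrt\eta/s$ for all $z$.
\end{lemma}

\begin{proof}
Let $k=s\sqrt\eta$, rounded up in the black-box setting. By \eqref{eq:taylor}, the quotient $(g(x+k\delta_z)-g(x))/k$ is within $L\sqrt\eta/(2s)$ of $\partial_zg(x)$. Its expectations at $X$ and at $Y$ differ by at most $2L\eta/k\le2L\sqrt\eta/s$.
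\end{proof}

\section{Additional Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We always have $|\phi_i|\le2K$ and $|\Lambda_i|\le2K\int_a^\infty a\,s^{-2}ds=2K$. So we may assume $\tau_i\le1/2$.

\paragraph{1. Changing variables.} The range $t\le\tau_i$ contributes at most $2K\tau_i$ to \eqref{eq:owen}. On the rest, substitute $t=\tau(s)$ and write $\Delta(s)=\E[v(X_t+D_i)-v(X_t)]$. Then
\begin{equation}
\label{eq:change}
\Bigl|\phi_i-\int_a^N\Delta(s)\,\tau'(s)\,ds\Bigr|\le2K\tau_i,
\qquad
\tau'(s)=\frac1{N(s)}-\frac{sN'(s)}{N(s)^2}\in\Bigl[0,\frac1{N(s)}\Bigr].
\end{equation}

\paragraph{2. Linearizing in $D_i$.} Fix $s\in[a,N]$ and take $g$ from Lemma~\ref{lem:cutoff}. If $|X_t|\ge s/4$, adding $D_i$ changes $v$ and $g$ by the same amount. Otherwise it changes $v$ by at most $2K\min(1,a/|X_t|)$, by \eqref{eq:first}, and $g$ by at most $CKa/s$. Lemma~\ref{lem:small} and \eqref{eq:taylor} give
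\begin{equation}
\label{eq:linear}
\bigl|\Delta(s)-\E\,\partial g(X_t)[D_i]\bigr|\le CK\Bigl(\frac as\,\varepsilon(s)+\rho(t)+\frac{a^2}{s^2}\Bigr).
\end{equation}

Let $Z'=Z^{[I]\setminus\{i\}}$. Since $\E|Z^i|=ta\le a$, we have $|\E\,\partial_zg(Z')-\E\,\partial_zg(Z_s)|\le CKa/s^2$. In the weighted setting, $\partial_zg(Z_s)=\partial_zv(Z_s)$. In the black-box setting, these two quantities differ by at most $4K$, and only on the event $|Z_s|<s/4$, whose probability is at most $e^{-cs}\le C/s^2$. In both cases,
\begin{equation}
\label{eq:signal}
\Bigl|\E\,\partial g(Z')[D_i]-\frac as\,c_i(s)\Bigr|\le CK\frac{a^2}{s^2}.
\end{equation}

\paragraph{3. Comparing $X_t$ with $Z'$.} We claim that
\begin{equation}
\label{eq:compare}
|\E\,\partial_zg(X_t)-\E\,\partial_zg(Z')|\le\frac{CK}s\,\eta(s),\qquad
\eta(s)=\begin{cases}\varepsilon(s)&\text{if }r=3,\\ \sqrt\theta+\beta_\theta(s)&\text{if }r=2,\end{cases}
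\end{equation}
where $\theta\in(0,1]$ is arbitrary and may depend on $s$. For $r=3$, apply Lemma~\ref{lem:replace} to $h=\partial_zg$ and use \eqref{eq:omega}.

For $r=2$, let $S=\{j\ne i:n_j\le\theta s\}$. Regularity of $g$ gives
\[
|\partial_zg(x+y)-\partial_zg(x)|\le\frac{CK}s\min\Bigl(\frac{|y|}s,1\Bigr).
\]
So deleting the summand of owner $j$ from $X_t$ or from $Z'$ changes the expectation of $\partial_zg$ by at most $CKt\omega_j/s$. By \eqref{eq:omega}, passing to $X^S$ and $Z^S$ costs at most $CK\beta_\theta(s)/s$. Also $t\sum_{j\in S}\omega_j^2\le\theta$. Lemma~\ref{lem:replace} applied to $g$, followed by Lemma~\ref{lem:landau}, gives $|\E\,\partial_zg(X^S)-\E\,\partial_zg(Z^S)|\le CK\sqrt\theta/s$. This proves \eqref{eq:compare}.

\paragraph{4. Integrating over scales.} Sum \eqref{eq:compare} over the $a$ points of $D_i$, and combine it with \eqref{eq:linear} and \eqref{eq:signal}. Since $(a/s)\tau'(s)\,ds\le\lambda(ds)$,
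\[
\int_a^N\Bigl|\Delta(s)-\frac as\,c_i(s)\Bigr|\tau'(s)\,ds
\le CK\int_a^N\Bigl(\frac as+\varepsilon(s)+\eta(s)\Bigr)\lambda(ds)+CK\int_0^1\rho(t)\,dt .
\]
We have $\int(a/s)\,d\lambda\le\tau_i$. The terms with $\varepsilon$ and $\rho$ are at most $CK\tau_i$, by Lemmas~\ref{lem:telescope} and~\ref{lem:small}. This also covers $\eta$ when $r=3$.

Let $r=2$. For $s>n_{\max}$ choose $\theta=n_{\max}/s$. Then $\beta_\theta(s)=0$, and this range contributes at most $\tau_i\int_{n_{\max}}^\infty\sqrt{n_{\max}/s}\,ds/s=2\tau_i$ to $\int\eta\,d\lambda$. For $s\le n_{\max}$ choose $\theta=(e+\ell_i)^{-2}$. Since $\lambda([a,n_{\max}])=\tau_i\ell_i$, Lemma~\ref{lem:telescope} bounds the contribution of this range by
\[
\sqrt\theta\,\tau_i\ell_i+3\tau_i\log(2/\theta)\le C\tau_i\log(e+\ell_i).
\]

\paragraph{5. Conclusion.} By the formula for $\tau'$ in \eqref{eq:change},
\[
\Bigl|\int_a^N\frac as\,c_i(s)\,\tau'(s)\,ds-\Lambda_i\Bigr|\le2Ka\int_a^N\frac{N'(s)}{N(s)^2}\,ds\le2K\tau_i .
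\]
Together with \eqref{eq:change} and Step 4, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\paragraph{1. First-order stability.} Take points in $\mathbb R^2$, and let $v(x)$ be the $\ell^\infty$ norm of the mean of $x$, with $v(0)=0$. On the points $\pm e_1,e_2$ this utility is $1$-stable with $K=2$. Owner $i$ holds $e_2$, and each other owner holds $e_1$ and $-e_1$. Then
\[
\phi_i=\frac1I\sum_{k=0}^{I-1}\frac1{2k+1}\ge\frac{\log I}{2I}.
\]
For $2\le s\le N$, let $T_+,T_-,T_0$ count the points $e_1,-e_1,e_2$ in $Z_s$. They are independent Poisson variables. The first two have the same mean, which lies in $[s/3,s/2]$, and $\E T_0\le1$. Direct computation gives
\[
\partial_{e_2}v(Z_s)=\frac{\one\{|T_+-T_-|\le T_0\}-v(Z_s)}{|Z_s|+1}.
\]
Every atom of $T_+$ has mass at most $C/\sqrt s$, so the indicator has expectation at most $C/\sqrt s$. Splitting according to whether $|Z_s|\ge s/2$ gives $\E v(Z_s)^2\le C/s$. Also $\E(|Z_s|+1)^{-2}\le2/s^2$. By Cauchy--Schwarz, $|c_i(s)|\le Cs^{-1/4}$. This bound is trivial for $s\le2$. Since $N(s)\ge I$, we get $|\Lambda_i|\le C/I$.

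\paragraph{2. Second-order stability.} Take the real points $-1,0,1$, and let $v(x)=F(\mu(x))$, where $\mu$ is the mean, $F(0)=0$ and $F'(u)=\min(|u|,1)$. Let $m$ be a large integer. For each level $l\in\{0,\dots,m-1\}$ and each $z\in\{-1,1\}$, take $2^{m-l}$ owners that hold $2^l$ copies of $z$. Add $2m2^m$ owners that hold the single point $0$. Then $N=4m2^m$ and $N/2\le I\le N$. Let $i$ be an owner of level $0$ that holds the point $1$. Every capped pool has mean zero and $F'(0)=0$, so $\Lambda_i=0$. All marginal contributions of $i$ are nonnegative, because $F$ is nondecreasing.

Fix $t$ such that $s:=tN$ lies in $[m,2^{m-1}]$, and put $u=s/\sqrt m$. Call an owner \emph{large} if its size exceeds $u$. The expected number of large owners in $X_t$ is at most $4t2^m/u=m^{-1/2}$. Consider the points of $X_t$ that come from the other owners. Let $W$ be their number, $T$ their sum, and $W_0$ the number of zeros. Then
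\[
\E W\le s,\qquad|\E T|=t,\qquad\Var\,T\le4t2^mu=u^2/\sqrt m,\qquad W_0\sim\mathrm{Bin}(N/2,t).
\]
For an owner $j$ of positive points with $u<n_j\le s$, let $E_j$ be the event that $j$ is the only large owner in $X_t$, and that $W\le4s$, $|T|\le u/2$ and $W_0\ge s/4$. These events are disjoint. The inequalities of Markov and Chebyshev give $\Prob(E_j)\ge t\,(3/4-Cm^{-1/2})\ge t/2$.

On $E_j$ we have $|X_t|\le5s$, and the mean $\mu$ of $X_t$ satisfies $\mu\ge n_j/(10s)$ and $1-\mu\ge1/20$. Adding $D_i$ raises the mean by $(1-\mu)/(|X_t|+1)$, over an interval on which $F'\ge\mu$. The marginal contribution is thus at least $c\,n_j/s^2$. At least $\lfloor\frac12\log_2m\rfloor$ levels have their size in $(u,s]$, and the positive owners of each level hold $2^m$ points in total. Hence
\[
\E[v(X_t+D_i)-v(X_t)]\ge c\,\frac{t2^m\log m}{s^2}=\frac{c\log m}{4ms}.
\]
Integrating with $dt=ds/N$ over $s\in[m,2^{m-1}]$ gives $\phi_i\ge c\log m/N\ge c\log\log I/I$.

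\paragraph{3. Deterministic algorithms.} Let owner $j$ hold one point whose feature is the basis vector $e_j\in\mathbb R^I$. Put $k=q+2$ and $\mu_S=\mu(D_S)$, with $\mu_\emptyset=0$. For $|S|=k$ and nonempty $T\ne S$,
\[
\|\mu_S-\mu_T\|^2=\frac1k+\frac1{|T|}-\frac{2|S\cap T|}{k|T|}\ge\frac1{(k+1)^2},
\]
and the final bound also holds for $T=\emptyset$. Consider the closed balls of radius $d=1/(3k+3)$ around the points $\mu_S$ with $|S|=k$ and $i\in S$. They are disjoint, and each contains exactly one coalition embedding. For large $I$ there are $\binom{I-1}{q+1}\ge2I^q$ of them.

Run the algorithm on $F=0$. At least half of the balls contain no query. Let $\mathcal S$ index these balls, and put
\[
F(x)=\gamma\sum_{S\in\mathcal S}\psi\bigl(\|x-\mu_S\|^2/d^2\bigr),
\]
where $\psi$ is smooth, $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For some $\gamma>0$ that depends only on $q$, the function $F$ and its first three derivatives are bounded by $1$. The algorithm returns the same estimate for $F$ as for $0$. By \eqref{eq:owen}, the two Shapley values differ by at least $\gamma/(2I)$. So we may take $\gamma_q=\gamma/4$. \qed

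\subsection{Proof of Corollary~\ref{cor:compute}}
\label{app:compute}

Put $\psi(s)=\partial v(B_s)[D_i]$ for $s\ge a$, so that $|\psi|\le K\tau_i$. For $s<s'$, the difference $B_{s'}-B_s$ is a dataset of weight $N(s')-N(s)$. By \eqref{eq:stable}, $\psi$ is Lipschitz with $|\psi'(s)|\le KaN'(s)/N(s)^2$ almost everywhere. Hence
\begin{equation}
\label{eq:variation}
|\psi(s')-\psi(s)|\le Ka\Bigl(\frac1{N(s)}-\frac1{N(s')}\Bigr),
\end{equation}
and the total variation of $\psi$ is at most $K\tau_i$. The sum in \eqref{eq:dyadic} is a Riemann sum for \eqref{eq:distributional} in the variable $\log s$, with step $\log2$. The variation and the two end intervals each contribute at most $K\tau_i\log2$ to its error. This proves \eqref{eq:dyadic}.

Next, $\psi(N)=w_ic_i(N)$, and \eqref{eq:variation} gives $|\psi(s)-\psi(N)|\le K\tau_i\sum_{j:\,n_j>s}w_j$. Integrating against $ds/s$ over $[a,N]$ proves \eqref{eq:entropy}. \qed

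\subsection{Proof of Theorem~\ref{thm:population}}
\label{app:population}

In this proof, constants may depend on $n_i,G,M,\kappa$. Put
\[
\hat m(s)=\frac{N(s)}I\ge1,\qquad\hat\nu(s)=\frac1I\sum_j\min(n_j,s)\,\mu(D_j),\qquad\nu(s)=m(s)\mu^\star(s),
\]
and let $d(s)=(|\hat m(s)-m(s)|+\|\hat\nu(s)-\nu(s)\|)/m(s)$. We have $\E\min(|D|,s)^2\le s\,m(s)$ and $m(s)\ge1$. A variance bound for the $I-1$ independent summands, and a bound of $C/I$ for the fixed owner, give $\E d(s)\le C\sqrt{s/I}$. Moreover,
\[
\Bigl|\frac1{\hat m(s)}-\frac1{m(s)}\Bigr|\le d(s),\qquad
\|\mu(P_s)-\mu^\star(s)\|=\Bigl\|\frac{\hat\nu(s)}{\hat m(s)}-\frac{\nu(s)}{m(s)}\Bigr\|\le(1+\kappa)\,d(s).
\]
The map $x\mapsto\langle\nabla F(x),\mu(D_i)-x\rangle$ is bounded and Lipschitz on the ball of radius $\kappa$. Since $\int_1^I\sqrt{s/I}\,ds/s\le2$, we obtain
\begin{equation}
\label{eq:empirical}
\E\int_1^I\Bigl(\Bigl|\frac{c_i(s)}{\hat m(s)}-\frac{c_i^\star(s)}{m(s)}\Bigr|+\Bigl|\frac1{\hat m(s)}-\frac1{m(s)}\Bigr|\Bigr)\frac{ds}s\le C .
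\end{equation}

Now $I\Lambda_i=n_i\int_{n_i}^Nc_i(s)\,ds/(s\,\hat m(s))$. Replacing the range by $[1,I]$ changes this by at most $C$, because $N(s)\ge s$ gives $\int_I^Nds/(s\,\hat m(s))\le1$. The same inequality, with $N(n_i)\le n_iI$ and \eqref{eq:empirical}, shows that $\E\ell_i\le C(1+J(I))$. Since $I\tau_i\le n_i$, Theorem~\ref{thm:main} and Jensen's inequality give $\E|I\phi_i^I-I\Lambda_i|\le C\log(e+J(I))$. With \eqref{eq:empirical}, this proves \eqref{eq:population}. Dividing by $J(I)$ gives the first limit.

Suppose that $J(\infty)<\infty$. For $u\ge1$, add up independent copies of $\min(|D|,u)$, and let $T$ be the first time that the sum reaches $u$. At that time the sum is at most $2u$. Wald's identity gives
\[
\sum_{k\ge0}\Prob(|Y_k|<u)=\E T\le\frac{2u}{m(u)} .
\]
Since $\min(1,n_i/w)=\int_{n_i}^\infty n_iu^{-2}\one\{w<u\}\,du$, it follows that
\[
\sum_{k\ge0}\E\min(1,n_i/|Y_k|)\le2n_iJ(\infty)<\infty .
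\]
By \eqref{eq:owen}, $I\phi_i^I=\sum_{k<I}U_{k,I}$, where $U_{k,I}$ is the average marginal contribution to coalitions of $k$ owners. For fixed $k$ this is a U-statistic with a bounded kernel, so it converges in $L^1$ to $\E[v(Y_k+D_i)-v(Y_k)]$. By \eqref{eq:first}, $\E|U_{k,I}|\le2K\,\E\min(1,n_i/|Y_k|)$. Dominated convergence in $k$ gives the second limit. \qed

\subsection{Proof of Theorem~\ref{thm:packaging} and Corollary~\ref{cor:pump}}
\label{app:packaging}

Write $\approx$ for equality up to the error allowed in the theorem. Since $v$ is distributional, $\partial v(x)[x]=0$. Hence $H(y)=-\partial v(x_0+y)[x_0]$, and \eqref{eq:stable} gives
\begin{equation}
\label{eq:H}
|H(y)|\le\frac{K|x_0|}{|x_0+y|},\qquad|H(y+y')-H(y)|\le\frac{K|y'|}{|x_0|}.
\end{equation}
In particular $0\le\Pi(A)\le K$, because $H(0)=0$.

\paragraph{1. The revenue of any packaging.} Fix $\pi$ and consider the market with $I'=I+|\pi|$ owners. By efficiency, $R(\pi)$ is within $2K$ of minus the total value of the honest owners. We apply Theorem~\ref{thm:main} to these owners only. Each has $\tau_j\le b/I'$ and $\ell_j\le1+\log I'$. The function $u\mapsto\log(e+1+\log u)/u$ decreases on $[1,\infty)$, so the sum of their $I$ errors is within the allowed bound, for every $A$ and $\pi$. Thus
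\[
R(\pi)\approx-\sum_{j\le I}\int_{n_j}^N\partial v(B_s)[D_j]\,\frac{ds}s .
\]
Raising each lower limit to $b$ costs at most $Kb\log b$ in total. For $s\ge b$ we have $B_s=x_0+y_s$, where $y_s=\sum_{E\in\pi}E^{\wedge s}\le A$. For $|x_0|\le s\le N$, the inequality $N(s)\ge s$ and \eqref{eq:H} give $|H(y_s)|\le K|x_0|/s$, so this range contributes at most $K$. Therefore
\begin{equation}
\label{eq:revenue}
R(\pi)\approx\int_b^{|x_0|}H(y_s)\,\frac{ds}s .
\end{equation}
Since $H(y_s)\le\Pi(A)$ and $I/b\le|x_0|/b\le I$, this proves the upper bound on $\max_\pi R(\pi)$.

\paragraph{2. Single points and one bundle.} For a multiset $Y\le A$, the packaging in the theorem has $y_s=Y+(A-Y)^{\wedge s}$. By \eqref{eq:H}, $|H(y_s)-H(Y)|\le Ks/|x_0|$. So \eqref{eq:revenue} gives $R(\pi)\approx H(Y)\log I$. It remains to find a multiset $Y\le A$ with $H(Y)\ge\Pi(A)-CK/\sqrt I$.

\paragraph{3. Rounding.} Let $y$ attain $\Pi(A)$, and put $\sigma=|x_0+y|\ge I$. Round each weight $y(z)$ independently to an adjacent integer $Y(z)$, with $\E Y(z)=y(z)$. Then $Y\le A$ and $\sum_z\Var\,Y(z)\le\sigma$. Take $g$ from Lemma~\ref{lem:cutoff} at scale $\sigma$. Replace the coordinates of $Y$ by their means one at a time. The linear terms have mean zero, and $\partial_zg$ is $(CK/\sigma^2)$-Lipschitz in the weight of $z$. Hence, for every $x$,
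\[
|\E g(x+x_0+Y)-g(x+x_0+y)|\le\frac{CK}{\sigma^2}\sum_z\Var\,Y(z)\le\frac{CK}\sigma .
\]
By Lemma~\ref{lem:landau} and $|x_0|\le\sigma$,
\[
\bigl|\E\,\partial g(x_0+Y)[x_0]-\partial g(x_0+y)[x_0]\bigr|\le CK/\sqrt\sigma .
\]
We have $\partial g(x_0+y)[x_0]=-H(y)$. We also have $\partial g(x_0+Y)[x_0]=-H(Y)$ unless $|x_0+Y|\le\sigma/4$. This event has probability at most $2/\sigma$ by Chebyshev's inequality, and both sides are always bounded by $CK$. So $\E H(Y)\ge\Pi(A)-CK/\sqrt I$, and some realization of $Y$ has the required property. This proves the theorem.

\paragraph{4. The corollary.} For the first part, let $\eta=\min\{\alpha/b,\gamma/(2K)\}$. Since $|x_0|\le bI$, there is a dataset $y\le A$ of weight $\eta|x_0|$ supported on the given points. For these points, \eqref{eq:stable} gives $\partial_zv(x_0+y)\ge(\gamma-K\eta)/|x_0|$. So $H(y)\ge\eta\gamma/2$.

For the second part, the error in the theorem does not depend on $A$, so we may take the supremum over all $A$ supported in $\mathcal Z_0$. Write a supply $y\neq0$ as $|y|Q$, and put $\theta=|y|/|x_0+y|$ and $P=(1-\theta)P_0+\theta Q$. Since $\partial v(P)[P]=0$ and $Q-P=(1-\theta)(Q-P_0)$,
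\[
H(y)=\theta\,\partial v(P)[Q]=\theta(1-\theta)\,\partial v(P)[Q-P_0].
\]
This is the expression in the corollary. \qed

\end{document}
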